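# Robustness to Sample Removal Certifies the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval "estimate $\pm\,1.96$ standard errors" is normally justified by regularity conditions on an unknown distribution. We show that its normal approximation can instead be justified by a robustness certificate for the observed dataset.

Let an arbitrary estimator be applied to $n$ independent samples. Suppose an audit certifies that the effect of removing any set of about $\sqrt n$ samples is close to the sum of their influence scores, and that no such set carries much of the estimated variance. We prove that, on the event that the audit passes, the estimator is close to a Gaussian whose standard deviation is at most the estimated standard error. The bound is non-asymptotic and dimension-free. It assumes nothing about moments, smoothness, or how often the audit passes.

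The number of removals is optimal up to a constant factor, and checking only random or high-influence sets is not enough. For linear regression we give a quadratic-time audit of the usual heteroskedasticity-robust interval, which passes on well-behaved data up to dimension $n/\mathrm{polylog}(n)$. This answers a question of Rubinstein and Hopkins about the statistical meaning of robustness certificates.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be independent samples, not necessarily identically distributed, and let $f(X)\in\mathbb R$ be an estimate computed from them. A common way to attach an error bar is to give each sample an influence score $\alpha_i$ and report the standard error $\sigma=(\sum_i\alpha_i^2)^{1/2}$. Sandwich and infinitesimal-jackknife standard errors have this form. So do cluster-robust ones, if each cluster counts as one sample. The analyst then treats $f(X)$ as Gaussian, which raises the question:

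> *Can the dataset in hand prove that the normal approximation is safe?*

**Context.** Broderick, Giordano and Meager [BGM20] showed that published findings can be reversed by removing a few samples. Rubinstein and Hopkins [RH24] gave algorithms, ACRE and OHARE, that certify when this cannot happen for ordinary least squares (OLS). They asked whether such certificates have a rigorous statistical interpretation, and in particular whether they say anything about confidence intervals.

ACRE certifies more than a bound on the worst removal. It writes the effect of every removal as a sum of influence scores plus a higher-order term, and it bounds that term uniformly. This is the kind of certificate we use. Write $x_{-T}$ for the dataset $x$ with the samples in $T$ removed.

**Definition 1 (Audit).** Let $0<\varepsilon<1/3$ and $k=\lceil 25\sqrt{n\ln(1/\varepsilon)}\rceil$. An *$\varepsilon$-audit* of $f$ consists of a set $G$ of datasets, which are said to *pass*, and scores $\alpha(x)\in\mathbb R^n$ for $x\in G$. We require that $\sigma(x)=\|\alpha(x)\|_2>0$ and that, for all $x\in G$ and all $|T|\le k$,

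$$\Big|f(x)-f(x_{-T})-\sum_{i\in T}\alpha_i(x)\Big|\le\varepsilon\,\sigma(x),\tag{A1}$$

$$\Big(\sum_{i\in T}\alpha_i(x)^2\Big)^{1/2}\le\varepsilon\,\sigma(x).\tag{A2}$$

Both conditions concern only subsets of the observed data. The audit may reject for any reason, and $f$ may behave arbitrarily on rejected datasets.

### 1.1 Our Contributions

**Theorem 1.1 (Certified central limit theorem).** There is a universal constant $C$ with the following property. For any independent $X_1,\dots,X_n$, any estimator $f$, and any $\varepsilon$-audit of $f$, there are numbers $\theta\in\mathbb R$, $\sigma_0>0$, $v\in[0,1]$ and a variable $\xi\sim\mathcal N(0,v)$, defined jointly with $X$, such that

$$\mathbb E\left[\mathbf 1_{X\in G}\cdot\min\left\{1,\ \Big|\frac{f(X)-\theta}{\sigma_0}-\xi\Big|+\Big|\frac{\sigma(X)}{\sigma_0}-1\Big|\right\}\right]\le C\sqrt\varepsilon .$$

Let $\bar\Phi$ be the standard normal upper tail function.

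**Corollary 1.2 (Intervals and replication).** For every $z\ge1$ and either choice of sign,

$$\Pr\big[X\in G,\ \pm(f(X)-\theta)>z\,\sigma(X)\big]\le\bar\Phi(z)+O(\varepsilon^{1/4}).\tag{1}$$

If $X'$ is an independent copy of $X$, then

$$\Pr\Big[X,X'\in G,\ |f(X)-f(X')|>z\sqrt{\sigma(X)^2+\sigma(X')^2}\Big]\le2\bar\Phi(z)+O(\varepsilon^{1/4}).$$

An analyst who reports the usual $95\%$ interval when the audit passes, and abstains otherwise, therefore reports an interval that misses $\theta$ with probability at most $0.05+O(\varepsilon^{1/4})$. This holds for every estimator and every distribution. Corollary 5.2 extends the guarantee to joint Wald tests.

**What is certified.** The theorem controls fluctuations and leaves bias open. The center $\theta$ depends on the distribution, the estimator and the audit. Some such limitation is unavoidable, since even a population mean has no nontrivial assumption-free confidence interval [BS56].

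The center is identified in natural cases. If $\varepsilon\to0$ and the audit passes with probability $1-o(1)$, the theorem shows that $\theta$ is the median of $f(X)$ up to $o(\sigma_0)$. For regression with symmetric errors, one may use the true coefficient (Theorem 1.4). The replication bound does not involve $\theta$ at all.

The standard error can be conservative. If $f$ counts the samples and $\alpha_i=1$, then $v=0$.

**The number of removals is optimal.**

**Theorem 1.3 (Lower bound).** Fix $t>0$ and replace $k$ in Definition 1 by $\lfloor t\sqrt n\rfloor$. There are i.i.d. data, an estimator, and an audit with tolerance $o(1)$ such that, for every $\theta$,

$$\Pr\big[X\in G,\ |f(X)-\theta|\ge(n-\sqrt n)\,\sigma(X)\big]\ge\bar\Phi(t)-o(1).$$

The same estimator satisfies (A1) exactly, with probability $1-o(1)$, on any polynomially many sets of size $o(n/\log n)$ chosen using only the scores and independent randomness.

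So error $O(\sqrt\varepsilon)$ requires $k=\Omega(\sqrt{n\ln(1/\varepsilon)})$, matching Definition 1. The second statement covers removing random samples, and removing the highest-scoring samples as in [BGM20]. Neither can replace a worst-case certificate.

**Linear regression.** Let $X_i=(w_i,y_i)\in\mathbb R^{d+1}$, let $\beta$ be the OLS fit, and let $f=\langle e,\beta\rangle$ for a fixed direction $e$.

**Theorem 1.4 (Auditing OLS intervals).** For every $\varepsilon$, OLS has an $\varepsilon$-audit that runs in time $O(n^2d+n^2\log n)$ and whose $\sigma$ is White's standard error [Whi80]. Moreover:

1. Suppose $y_i=\langle w_i,\beta^*\rangle+\zeta_i$, where $(w_i,\zeta_i)$ and $(w_i,-\zeta_i)$ have the same law. Then (1) holds with $\theta=\langle e,\beta^*\rangle$.
2. On the well-behaved regressions of [RH24] with $d\le n/\mathrm{polylog}(n)$, the audit passes with probability $1-o(1)$ for some $\varepsilon=\widetilde O(\sqrt{d/n}+n^{-1/4})$.

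Part 1 needs no moment assumptions and no assumptions on the design. The range in part 2 is optimal up to logarithmic factors, because White's interval undercovers when $d$ is proportional to $n$ [CJN18].

### 1.2 Prior Work and Future Directions

**Prior work.** Robustness auditing for OLS was developed in [BGM20, MR23, FH23, RH24]. The accuracy of linear approximations to removal effects is studied in [GSLJB19, RH25], and [AFN25] analyzes the robustness of OLS under distributional assumptions. These works bound the change in an estimate within one dataset. We go from such a bound to the estimator's distribution across datasets.

The closest probabilistic results are Chatterjee's normal approximation theorems for general functions of independent variables [Cha08, Cha09] and their refinements [LP17]. The principle that a slowly varying gradient forces normality comes from that line of work. Its hypotheses bound moments of derivatives, or of differences under resampling, so one dataset cannot verify them. Our hypothesis involves only removals, and it needs to hold only on the dataset about which we draw a conclusion.

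Concentration inequalities for functions that are Lipschitz only on a good event appear in [War16, Com15]. They give tail bounds and charge for the probability of the bad event. The HulC [KBW24] gives intervals under very weak assumptions by splitting the data into batches, but does not validate the full-sample normal approximation.

Our proof uses Marton's coupling [Mar86, Mar96] and a martingale modeled on the Clark–Ocone formula. The main new step is to obtain such a representation from an approximate, removal-only gradient that is known on an arbitrary event.

**Future directions.** We have not optimized constants or exponents. Our required $k$ is far larger than the numbers of removals certified on real data in [RH24], so the result is not yet practical at those sample sizes. A version with small constants would be valuable, as would an extension to dependent samples.

### 1.3 Organization of this Paper

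Section 2 collects notation and probabilistic tools. Section 3 proves Theorem 1.1 and Corollary 1.2. Section 4 treats linear regression. Section 5 gives two extensions, and Section 6 proves the lower bound.

## 2 Preliminaries

Sample spaces are Polish, and $f$, $G$, $\alpha$ are Borel. The estimator is defined on all sub-datasets and may depend on which indices are present. Let $P=\prod_iP_i$ be the law of $X$, and let $\mathbb E_A$ denote expectation under $P(\cdot\mid A)$. We write $\operatorname{dist}$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ are universal unless stated otherwise.

We may assume that $\varepsilon$ is below any fixed constant. Set

$$L=\ln(1/\varepsilon),\qquad r=\lfloor k/4\rfloor\ge5\sqrt{nL}.$$

**Fact 2.1 ([Mar86]).** Under a product measure on at most $n$ coordinates, any two sets of probability at least $\delta$ contain points at distance at most $\sqrt{2n\ln(1/\delta)}$.

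**Fact 2.2 ([Rio09]).** Let $\eta_i$ be independent and centered, with $\sum_i\mathbb E\eta_i^2=g^2>0$. The quadratic Wasserstein distance between $\sum_i\eta_i$ and $\mathcal N(0,g^2)$ is $O\big((\sum_i\mathbb E\eta_i^4)^{1/2}/g\big)$. In particular, it is $O(b)$ if $|\eta_i|\le b$ for all $i$.

**Lemma 2.3 (Trimming).** Let $h$ be a real function on a subset $E$ of a product of at most $n$ probability spaces, and let $\delta\ge\varepsilon^2$. Suppose that any two subsets of $E$ of probability at least $\delta$ contain points, one from each, whose $h$-values differ by at most $b$. Then, after discarding probability at most $2\delta$ from $E$, the values of $h$ lie in an interval of length $b$.

The hypothesis holds if $|h(u)-h(u')|\le b$ whenever $u,u'\in E$ and $\operatorname{dist}(u,u')\le r$.

*Proof.* Assume $\Pr[E]>2\delta$, since otherwise we discard all of $E$. Let $t_-$ be the least $t$ with $\Pr[E,\,h\le t]\ge\delta$, and let $t_+$ be the greatest $t$ with $\Pr[E,\,h\ge t]\ge\delta$. The hypothesis gives $t_+-t_-\le b$. Discard $\{h<t_-\}$ and $\{h>t_+\}$. The last statement follows from Fact 2.1. ∎

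The next lemma records the properties of Marton's coupling that we need.

**Lemma 2.4 (Coupling).** Fix an order of the coordinates and a set $A$ with $P(A)\ge\varepsilon$. Put $\ell_A=2\sqrt{\ln(1/P(A))}$. There is a coupling of $X\sim P$ and $Y\sim P(\cdot\mid A)$ such that, with $T=\{i:X_i\ne Y_i\}$:

- **(a)** $X_{>i}$ is independent of $(X_{\le i},Y_{\le i})$.
- **(b)** Given $Y$, the events $\{i\in T\}$ are independent, with probabilities $\pi_i$ that depend only on $Y_{\le i}$.
- **(c)** Given $X$ and $Y_{<i}$, the event $\{i\in T\}$ has a probability $\rho_i$ that depends only on $X_i$ and $Y_{<i}$.
- **(d)** $\mathbb E\|\pi\|^2\le\ell_A^2$ and $\mathbb E\|\rho\|^2\le\ell_A^2$.
- **(e)** $\Pr[|T|>r]\le2\varepsilon^4$.

*Proof.* Let $q_i$ be the density, relative to $P_i$, of the law of $Y_i$ given $Y_{<i}$. At step $i$, draw $(X_i,Y_i)$ from the maximal coupling of $P_i$ and $q_iP_i$. This gives (a). Factoring each step with $Y_i$ drawn first gives (b), with $\pi_i=(1-1/q_i(Y_i))_+$. Factoring it with $X_i$ drawn first gives (c), with $\rho_i=(1-q_i(X_i))_+$.

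Let $h_i=1-\int\sqrt{q_i}\,dP_i=\frac12\int(1-\sqrt{q_i})^2\,dP_i$. Then

$$\mathbb E[q_i(Y_i)^{-1/2}\mid Y_{<i}]=1-h_i\le e^{-h_i}.$$

Since $\prod_iq_i(Y_i)=1/P(A)$, iterating this inequality gives

$$\mathbb E\,e^{\sum_ih_i}\le P(A)^{-1/2}.\tag{2}$$

Both $(1-q)_+^2$ and $q(1-1/q)_+^2$ are at most $4(1-\sqrt q)^2$. Hence $\rho_i^2$ and $\pi_i^2$ have conditional expectation at most $8h_i$ given $Y_{<i}$. Jensen's inequality applied to (2) gives (d).

Given the earlier steps, $i\in T$ has probability $\frac12\int|1-q_i|\,dP_i\le\sqrt{2h_i}$. By (2) and Markov's inequality, $\sum_ih_i\le4.5L$ except with probability $\varepsilon^4$. In that case the conditional probabilities sum to at most $3\sqrt{nL}$. By Azuma–Hoeffding, $|T|$ exceeds their sum by more than $\sqrt{2nL}$ with probability at most $\varepsilon^4$. This proves (e). ∎

## 3 The Certified Central Limit Theorem

### 3.1 Proof Sketch

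Two nearby passing datasets share a large sub-dataset, and both certificates describe $f$ on it. This forces their scores to nearly agree. Almost every dataset is near a passing one, even if passing is rare, so the scores extend to a slowly varying vector field on almost the whole space.

From this field we build a martingale $M$. Slow variation makes its conditional variances nearly deterministic, so $M$ is nearly Gaussian.

It remains to compare $f$ with $M$. We cannot take martingale differences of $f$, because we know nothing about $f$ outside $G$. Instead we show that $f-M$ has nearly the same average over every large subset of $G$. Lemma 2.4 lets us move between two such subsets by changing only $O(r)$ samples, which is within the range of (A1).

If $P(G)<10\varepsilon$ the theorem is trivial, so assume $P(G)\ge10\varepsilon$.

### 3.2 Nearby Datasets Have Similar Scores

**Claim 3.1.** If $x,x'\in G$ and $\operatorname{dist}(x,x')\le3r$, then $\|\alpha(x)-\alpha(x')\|\le12\varepsilon s$, where $s=\max\{\sigma(x),\sigma(x')\}$.

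*Proof.* Let $D$ be the set where $x$ and $x'$ differ, and let $\Delta=\alpha(x)-\alpha(x')$. Take $T$ disjoint from $D$ with $|T|\le r$. The difference $f(x_{-D})-f(x_{-(D\cup T)})$ is unchanged if $x$ is replaced by $x'$. Four applications of (A1) give

$$\Big|\sum_{i\in T}\Delta_i\Big|\le4\varepsilon s.$$

Splitting by sign, the $r$ entries of $\Delta$ outside $D$ that are largest in absolute value have $\ell_1$ norm at most $8\varepsilon s$. Every other entry outside $D$ is then at most $8\varepsilon s/r$ in absolute value. Those entries have Euclidean norm at most $8\varepsilon s\sqrt n/r\le2\varepsilon s$. By (A2), the entries in $D$ have norm at most $2\varepsilon s$. ∎

Thus $\ln\sigma$ changes by $O(\varepsilon)$ between passing datasets at distance at most $r$. Lemma 2.3 gives $G_1\subseteq G$, with $P(G\setminus G_1)\le2\varepsilon$, and a number $\sigma_0$ such that $1-O(\varepsilon)\le\sigma/\sigma_0\le1$ on $G_1$. Rescale $f$ and $\alpha$ so that $\sigma_0=1$.

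### 3.3 Comparing Two Sets of Passing Datasets

Let $A,A'\subseteq G_1$ each have probability at least $\varepsilon$. Use Lemma 2.4 to couple $X$ with $Y\sim P(\cdot\mid A)$ and with $Y'\sim P(\cdot\mid A')$, making $Y$ and $Y'$ conditionally independent given $X$. Primes refer to the second coupling. Define

$$\Lambda=\sum_{i\in T\cup T'}\big(\alpha_i(Y)-\alpha_i(Y')\big).$$

**Claim 3.2.** We have $\mathbb E\Lambda^2=O(L)$. With probability at least $1-4\varepsilon^4$, also $|f(Y)-f(Y')-\Lambda|\le2\varepsilon$.

*Proof.* The datasets $Y$ and $Y'$ agree outside $T\cup T'$. The second statement therefore follows from (e) and two applications of (A1).

For the first, it suffices by symmetry to bound the second moments of $\sum_{i\in T}|\alpha_i(Y)|$ and $\sum_{i\in T}|\alpha_i(Y')|$. Given $Y$, property (b) writes the first sum as $\sum_i|\alpha_i(Y)|\pi_i\le\|\pi\|$ plus a centered variable of variance at most $1$. Given $(X,Y')$, property (c) writes the second as $\sum_i|\alpha_i(Y')|\rho_i\le\|\rho\|$ plus a martingale of variance at most $1$. Now use (d). ∎

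By Claim 3.2 and Chebyshev's inequality, $A$ and $A'$ contain points whose $f$-values differ by $O(\sqrt L)$. Apply Lemma 2.3 to $f$, and then inner regularity. We obtain a compact $G_0\subseteq G_1$, with $P(G\setminus G_0)\le5\varepsilon$, on which $f$ varies by $O(\sqrt L)$. In particular $P(G_0)\ge5\varepsilon$.

From now on $A,A'\subseteq G_0$. By Cauchy–Schwarz, the exceptional event in Claim 3.2 contributes $O(\varepsilon^2\sqrt L)$ to the expectation of $|f(Y)-f(Y')-\Lambda|$. Hence

$$\mathbb E_Af-\mathbb E_{A'}f=\mathbb E\Lambda+O(\varepsilon).\tag{3}$$

**Extending the scores.** For an arbitrary dataset $u$, let $\bar\alpha(u)$ be the score vector of a nearest point of $G_0$. Compactness allows a Borel choice. Then $\bar\alpha=\alpha$ on $G_0$.

Let $U=\{u:\operatorname{dist}(u,G_0)\le r\}$. Property (e) with $A=G_0$ gives $P(U^c)\le2\varepsilon^4$. By (A2) and Claim 3.1,

$$\begin{gathered}\|\bar\alpha(u)\|\le1\ \text{ and }\ \|\bar\alpha(u)\|_\infty\le\varepsilon\quad\text{for all }u,\\ \|\bar\alpha(u)-\bar\alpha(u')\|=O(\varepsilon)\quad\text{for }u,u'\in U\text{ with }\operatorname{dist}(u,u')\le r.\end{gathered}\tag{4}$$

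Call a dataset a *hybrid* if each of its coordinates is taken from $X$ or from $Y$. When $|T|\le r$, all hybrids lie in $U$ and are within distance $r$ of each other. So any two hybrids $V,V'$ satisfy

$$\mathbb E\|\bar\alpha(V)-\bar\alpha(V')\|^2=O(\varepsilon^2).\tag{5}$$

Define the linearized effect of conditioning on $A$ by

$$\mathcal L(A)=\mathbb E\sum_{i\in T}\big(\alpha_i(Y)-\bar\alpha_i(X)\big).$$

**Claim 3.3.** $\mathbb E_Af-\mathbb E_{A'}f=\mathcal L(A)-\mathcal L(A')+O(\varepsilon\sqrt L)$.

*Proof.* Let $a_i=\alpha_i(Y)\mathbf 1_{i\notin T}-\bar\alpha_i(X)$. By (5), (A2) and (e), $\mathbb E\|a\|^2=O(\varepsilon^2)$. The vector $a$ is a function of $(X,Y)$. Properties (c) and (d) for the second coupling therefore give

$$\mathbb E\sum_{i\in T'}a_i=\mathbb E\langle a,\rho'\rangle=O(\varepsilon\sqrt L).$$

Consequently,

$$\mathbb E\sum_{i\in T\cup T'}\alpha_i(Y)=\mathbb E\sum_{i\in T}\alpha_i(Y)+\mathbb E\sum_{i\in T'}\bar\alpha_i(X)+O(\varepsilon\sqrt L).$$

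Subtract the same identity with the two couplings exchanged, and use (3). ∎

### 3.4 A Nearly Gaussian Martingale

Let $m=\lceil1/\varepsilon\rceil$, and partition $[n]$ into blocks $B_1,\dots,B_m$, some possibly empty. Superscripts refer to blocks, so $u^{<j}$ lists the coordinates of $u$ in $B_1\cup\dots\cup B_{j-1}$. For $i\in B_j$, define the following by integrating out the other coordinates:

$$\Gamma_i(u)=\mathbb E\big[\bar\alpha_i(X)\mid X^{\le j}=u^{\le j}\big],$$

$$\psi_i(u)=\psi_i(u_i;u^{<j})=\mathbb E\big[\bar\alpha_i(X)\mid X_i=u_i,\ X^{<j}=u^{<j}\big].$$

**Claim 3.4.** Some partition satisfies $\mathbb E\|\Gamma(X)-\psi(X)\|^2\le1/m$.

*Proof.* Assign the coordinates to blocks independently and uniformly. Fix $i$ and the assignment of all other coordinates. Let $N_j$ be the conditional expectation of $\bar\alpha_i(X)$ given $X_i$ and the other coordinates in the first $j$ blocks.

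If $i$ is assigned to block $j$, then $\Gamma_i-\psi_i=N_j-N_{j-1}$. Since $(N_j)$ is a martingale, averaging over $j$ bounds the mean square of this difference by $\mathbb E\bar\alpha_i(X)^2/m$. Sum over $i$ and use (4). ∎

Fix such a partition. In Lemma 2.4, order the coordinates block by block. Define

$$M(u)=\sum_{j=1}^mS_j(u),\qquad S_j(u)=\sum_{i\in B_j}\Big(\psi_i(u_i;u^{<j})-\int\psi_i(z;u^{<j})\,dP_i(z)\Big).$$

**Claim 3.5.** There is $\xi\sim\mathcal N(0,v)$ with $v\le\mathbb E\|\bar\alpha(X)\|^2\le1$ and $\mathbb E(M(X)-\xi)^2=O(\varepsilon)$.

*Proof.* Given $X^{<j}=u$, the variable $S_j$ is a sum of independent centered terms bounded by $2\varepsilon$. Let $g_j(u)$ be its standard deviation. By Jensen's inequality, $g_j\le1$ and $\sum_j\mathbb Eg_j^2\le\mathbb E\|\bar\alpha(X)\|^2$.

We first show that $\operatorname{Var}(g_j)=O(\varepsilon^2)$. The triangle inequality in $L^2$ and Jensen's inequality give

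$$|g_j(u)-g_j(u')|^2\le\mathbb E\|\bar\alpha(u,X^{\ge j})-\bar\alpha(u',X^{\ge j})\|^2 .$$

Call $u$ *good* if $\Pr[(u,X^{\ge j})\notin U]\le\varepsilon^2$. By Markov's inequality, $X^{<j}$ is good except with probability $2\varepsilon^2$. For good $u,u'$ at distance at most $r$, the right side above is $O(\varepsilon^2)$ by (4). Lemma 2.3 with $\delta=\varepsilon^2$ now confines $g_j$ to an interval of length $O(\varepsilon)$, except with probability $4\varepsilon^2$. Since $0\le g_j\le1$, the variance bound follows.

Next apply the randomized quantile transform to the conditional law of $S_j$ given $X^{<j}$. This produces a standard normal $\xi_j$ that is independent of $X^{<j}$ and of the earlier auxiliary randomness. The quantile coupling attains the Wasserstein distance, so Fact 2.2 gives $\mathbb E(S_j-g_j\xi_j)^2=O(\varepsilon^2)$.

Set $\xi=\sum_j(\mathbb Eg_j)\xi_j$. This is Gaussian with variance $v=\sum_j(\mathbb Eg_j)^2\le\mathbb E\|\bar\alpha(X)\|^2$. The variables $S_j-(\mathbb Eg_j)\xi_j$ are martingale differences, each with second moment $O(\varepsilon^2)$. Hence $\mathbb E(M-\xi)^2=O(m\varepsilon^2)=O(\varepsilon)$. ∎

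### 3.5 The Estimator Follows the Martingale

**Claim 3.6.** If $A\subseteq G_0$ and $P(A)\ge\varepsilon$, then $|\mathcal L(A)-\mathbb E_AM|=O(\sqrt\varepsilon/P(A))$.

*Proof.* Let $V_j$ be the hybrid $(Y^{\le j},X^{>j})$. Write $j(i)$ for the block containing $i$. We treat the two sums in $\mathcal L(A)$ separately.

*The sum over $\alpha_i(Y)$.* By (b), its expectation is $\mathbb E\langle\alpha(Y),\pi\rangle$. For $i\in B_j$, the probability $\pi_i$ depends only on $Y^{\le j}$. So (a) gives $\mathbb E[\pi_i\bar\alpha_i(V_j)]=\mathbb E[\pi_i\Gamma_i(Y)]$. Using (5) on each block, and then (d),

$$\big|\mathbb E\langle\alpha(Y)-\Gamma(Y),\pi\rangle\big|\le O(\varepsilon)\sum_j\Big(\mathbb E\sum_{i\in B_j}\pi_i^2\Big)^{1/2}=O(\varepsilon\sqrt m\,\ell_A).$$

The law of $Y$ has density at most $1/P(A)$ relative to $P$. By Claim 3.4, replacing $\Gamma(Y)$ with $\psi(Y)$ costs at most $\ell_A/\sqrt{mP(A)}$. Using (b) again,

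$$\mathbb E\sum_{i\in T}\alpha_i(Y)=\mathbb E\sum_{i\in T}\psi_i(Y_i;Y^{<j(i)})+O\big(\ell_A\sqrt{\varepsilon/P(A)}\big).\tag{6}$$

*The sum over $\bar\alpha_i(X)$.* By (a) and then (c), its expectation is

$$\mathbb E\sum_{i\in T}\Gamma_i(X)=\mathbb E\langle\Gamma(X),\rho\rangle .$$

Replacing $\Gamma(X)$ with $\psi(X)$ costs at most $\ell_A/\sqrt m$. For $i\in B_j$, property (a) gives

$$\psi_i(X_i;X^{<j})-\psi_i(X_i;Y^{<j})=\mathbb E\big[\bar\alpha_i(X)-\bar\alpha_i(V_{j-1})\mid X^{<j},Y^{<j},X_i\big].$$

By Jensen's inequality and (5), the mean squares of these differences sum to $O(\varepsilon^2)$ over each block. So replacing $X^{<j}$ with $Y^{<j}$ inside $\psi$ costs $O(\varepsilon\sqrt m\,\ell_A)$. Using (c) again,

$$\mathbb E\sum_{i\in T}\bar\alpha_i(X)=\mathbb E\sum_{i\in T}\psi_i(X_i;Y^{<j(i)})+O(\ell_A\sqrt\varepsilon).\tag{7}$$

Subtract (7) from (6). The summands $\psi_i(Y_i;Y^{<j(i)})-\psi_i(X_i;Y^{<j(i)})$ vanish for $i\notin T$, so we may sum over all $i$. By (a), $X_i\sim P_i$ is independent of $Y^{<j(i)}$. The expectation of the sum is therefore exactly $\mathbb EM(Y)=\mathbb E_AM$. Finally, $\ell_A\le2/\sqrt{P(A)}$. ∎

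### 3.6 Putting It All Together

*Proof of Theorem 1.1.* Let $\theta=\mathbb E_{G_0}[f-M]$. Apply Claims 3.3 and 3.6 with $A'=G_0$, and multiply by $P(A)$. For every $A\subseteq G_0$ with $P(A)\ge\varepsilon$, this gives

$$\big|\mathbb E[(f-M-\theta)\mathbf 1_A]\big|=O(\sqrt\varepsilon).$$

Split $G_0$ into the part where $f-M-\theta\ge0$ and the part where it is negative. One part has probability at least $\varepsilon$. By the choice of $\theta$, the integrals over the two parts have the same absolute value. Hence

$$\mathbb E\big[|f-\theta-M|\,\mathbf 1_{G_0}\big]=O(\sqrt\varepsilon).$$

Claim 3.5 lets us replace $M$ by $\xi$. We also have $|\sigma-1|=O(\varepsilon)$ on $G_0$ and $P(G\setminus G_0)\le5\varepsilon$. The theorem follows. ∎

*Proof of Corollary 1.2.* Let $\eta=\varepsilon^{1/4}$. By Markov's inequality, outside an event of probability $O(\eta)$, passing implies that both errors in Theorem 1.1 are at most $\eta$. In that case $\pm(f-\theta)>z\sigma$ implies $\pm\xi>z(1-\eta)-\eta$. This threshold is positive and $v\le1$, so the last event has probability at most $\bar\Phi(z)+O(\eta)$.

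For replication, take an independent copy $(X',\xi')$ of $(X,\xi)$. Argue in the same way with $(\xi-\xi')/\sqrt2\sim\mathcal N(0,v)$. ∎

## 4 Auditing Linear Regression

We prove Theorem 1.4. Let $W$ be the matrix with rows $w_i$. The audit rejects if $W^\top W$ is singular, and $f$ may be defined arbitrarily on singular datasets. Otherwise, let $R$ be the residual vector and set

$$H=W(W^\top W)^{-1}W^\top,\qquad Z=W(W^\top W)^{-1}e,\qquad\alpha_i=Z_iR_i .$$

Then $\sigma=\|\alpha\|$ is White's standard error.

ACRE's bound on its higher-order term could be used to certify (A1). We use the following variant, which reaches larger $d$. Write $\|a\|_{(k)}$ for the Euclidean norm of the $k$ entries of $a$ that are largest in absolute value.

**Algorithm 1.**

1. For each row of $H$, sum its $k$ largest absolute values. Let $\lambda$ be the maximum of these sums.
2. Pass if $\sigma>0$, $\lambda<1$, and
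$$\frac{\lambda}{1-\lambda}\|Z\|_{(k)}\|R\|_{(k)}\le\varepsilon\sigma,\qquad\|\alpha\|_{(k)}\le\varepsilon\sigma .$$

Computing $H$ and sorting its rows takes the stated time.

**Correctness.** The second test is (A2). For $|T|\le k$, Gershgorin's theorem gives $\|H_{TT}\|\le\lambda<1$. The Woodbury identity then gives

$$f(x)-f(x_{-T})=Z_T^\top(I-H_{TT})^{-1}R_T .$$

This differs from $Z_T^\top R_T=\sum_{i\in T}\alpha_i$ by at most $\frac{\lambda}{1-\lambda}\|Z_T\|\|R_T\|$, which proves (A1).

**Part 1.** Let $\theta^*=\langle e,\beta^*\rangle$. Negating every $\zeta_i$ preserves the law of the data. It negates $R$ and $f-\theta^*$, and leaves $\sigma$ and the outcome of the audit unchanged. So the two probabilities

$$\Pr[X\in G,\ \pm(f-\theta^*)>z\sigma]$$

are equal. If $\theta\le\theta^*$, bound the one with the plus sign using (1). Otherwise bound the one with the minus sign.

**Part 2.** In the well-behaved model, the $w_i$ are i.i.d. and centered. After whitening, their tails in every direction are at most $\exp(-\Omega(t^c))$ for a constant $c>0$. The labels follow a linear model with independent Gaussian noise.

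Let $s_Z$ and $s_R$ be the root mean squares of $Z$ and $R$. For $n\ge d\cdot\mathrm{polylog}(n)$, [RH24, Section 7] shows that the following hold with probability $1-o(1)$:

- $H_{ii}=\widetilde O(d/n)$, and $|H_{ij}|=\widetilde O(\sqrt d/n)$ for $i\ne j$.
- $\|Z\|_\infty=\widetilde O(s_Z)$ and $\|R\|_\infty=\widetilde O(s_R)$.
- At least $\widetilde\Omega(n)$ of the scores are $\widetilde\Omega(s_Zs_R)$.

Thus $\sigma=\widetilde\Omega(\sqrt n\,s_Zs_R)$. For $\varepsilon\ge1/n$ we have $k=\widetilde O(\sqrt n)$, and so

$$\lambda=\widetilde O(\sqrt{d/n}),\qquad\|Z\|_{(k)}\|R\|_{(k)}=\widetilde O(\sigma),\qquad\|\alpha\|_{(k)}=\widetilde O(n^{-1/4})\,\sigma .$$

Both tests pass for some $\varepsilon=\widetilde O(\sqrt{d/n}+n^{-1/4})$. ∎

## 5 Other Estimators and Joint Tests

Definition 1 is satisfied under the usual conditions for the delta method. These cover correlations and instrumental-variables estimates in fixed dimension.

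**Proposition 5.1.** Let $X_i$ be i.i.d. vectors with mean $\mu$ and finite covariance $\Sigma$. Let $f=\phi(\bar X)$, where $\bar X$ is the sample mean, $\phi$ is $C^2$ near $\mu$, and $\nabla\phi(\mu)^\top\Sigma\nabla\phi(\mu)>0$. For every fixed $\varepsilon$, the scores $\alpha_i=\langle\nabla\phi(\bar X),X_i-\bar X\rangle/n$ satisfy (A1) and (A2) with probability $1-o(1)$.

*Proof.* We have $k=O(\sqrt n)$, and $\sqrt n\,\sigma$ tends to a positive constant. Since $k=o(n)$ and the variance is finite, $\max_{|T|\le k}\sum_{i\in T}\|X_i-\bar X\|^2=o_P(n)$. This gives (A2).

Removing $T$ moves the mean by $-\sum_{i\in T}(X_i-\bar X)/(n-|T|)$. By Cauchy–Schwarz this is $o_P(n^{-1/4})$, uniformly in $T$. So the quadratic Taylor term is $o_P(n^{-1/2})$. The linear term of the removal effect differs from $\sum_{i\in T}\alpha_i$ by at most $k^{3/2}\sigma/(n-k)=o(\sigma)$. ∎

Next, consider a fixed number $J$ of estimators $f^1,\dots,f^J$, each with an $\varepsilon$-audit on a common passing set $G$. Define the estimated correlation matrix by $\widehat C_{ab}=\langle\alpha^a,\alpha^b\rangle/(\sigma^a\sigma^b)$.

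**Corollary 5.2 (Wald tests).** Along any sequence of such problems with $\varepsilon\to0$, there are centers $\theta^a$ with the following property. With $t_a=(f^a-\theta^a)/\sigma^a$, for all fixed $c,\kappa>0$,

$$\limsup\ \Pr\big[X\in G,\ \widehat C\succeq\kappa I,\ t^\top\widehat C^{-1}t>c\big]\le\Pr[\chi_J^2>c].$$

*Proof.* Constants may depend on $J$. We may assume that $P(G)$ exceeds a large constant multiple of $\varepsilon$.

Run Section 3 for all the estimators with a common $G_0$ and a common choice of nearest points. Use Claim 3.1 and Lemma 2.3 to trim the inner products $\langle\alpha^a,\alpha^b\rangle$ as well. After rescaling, the Gram matrix of $(\bar\alpha^a(u))_a$ is then within $O(\varepsilon)$ of one matrix $C_0$ for every $u$. Choose a partition for which Claim 3.4 holds for all $a$, with bound $J/m$. Then $t-M\to0$ in probability on $G$, where $M=(M^1,\dots,M^J)$.

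The construction of $M$ is linear in $\bar\alpha$, and Claim 3.5 uses only (4) and the bound on $P(U^c)$. So for each fixed $w$, the variable $w^\top M$ is within $O(\sqrt\varepsilon)$ in $L^2$ of a centered Gaussian of variance at most $w^\top C_0w+O(\varepsilon)$.

Pass to a subsequence along which $C_0\to C_*$ and $\operatorname{Cov}(M)\to V$. By Cramér–Wold, $M\Rightarrow\mathcal N(0,V)$, with $V\preceq C_*$. Either the probability in question tends to zero, or $C_*\succeq\kappa I$. In the second case, the limit of $M^\top C_*^{-1}M$ is stochastically at most $\chi^2_J$. ∎

## 6 Tightness of the Number of Removals

*Proof of Theorem 1.3.* Let $X_i=(a_i,b_i)$ be uniform on $\{\pm1\}^2$. On a sub-dataset indexed by $S$, define

$$f=\frac1{\sqrt n}\sum_{i\in S}a_i+n\cdot\operatorname{sign}\Big(\sum_{i\in S}b_i\Big).$$

Take $\alpha_i=a_i/\sqrt n$, so that $\sigma=1$, and let $G=\{|\sum_ib_i|>k\}$. On $G$, no removal of at most $k$ samples changes the sign. So (A1) holds exactly, and (A2) holds with tolerance $\sqrt{k/n}=o(1)$.

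The set $G$ has two halves, each of probability $\bar\Phi(t)-o(1)$. On one, $f\ge n-\sqrt n$. On the other, $f\le-n+\sqrt n$. Every $\theta$ is at distance at least $n-\sqrt n$ from $f$ throughout one of them.

For the second statement, the chosen sets are independent of $b$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they all satisfy

$$\Big|\sum_{i\in T}b_i\Big|=O\big(\sqrt{|T|\log n}\big)=o(\sqrt n).$$

With probability $1-o(1)$, the full sum $|\sum_ib_i|$ exceeds this bound. Then none of the chosen removals changes the sign. ∎
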